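\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EXP}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\title{The One-Pass Approximation Ratio of Max-Norm Regularization\\ on Independent Samples Is Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

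\begin{document}
\maketitle

\begin{abstract}
Max-norm regularized decomposition of a $p\times n$ matrix can be carried out online, in memory independent of $n$, by an algorithm of Shen, Xu and Li. Its guarantee, for i.i.d.\ columns, is asymptotic stationarity. We ask how close any such algorithm can come to the optimum of the decomposition program, and show that the answer is a factor of exactly two. We construct a distribution of rank at most $d$ on which every one-pass algorithm that returns a $(2-\eps)$-approximate basis needs $\Omega(nd)$ bits, which is the cost of storing the data. This holds for sample sizes up to $e^{\Omega(d)}$, for any constant success probability, and even if the algorithm knows the distribution. Conversely, for every unknown distribution with entries of bounded precision, one pass and memory polynomial in $p$ and $\log n$ give a $(2+\eps)$-approximate basis. The main step in the upper bound is a last-iterate estimate for Markov chains that seldom move. The same threshold holds for max-norm regularized matrix completion.
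\end{abstract}

\section{Introduction}
The max-norm is a convex surrogate for the rank, brought to machine learning through collaborative filtering~\cite{SRJ04,SS05}. It is defined by
\[
\|X\|_{\max}=\min\{\|L\|_{2,\infty}\|R\|_{2,\infty}:\ X=LR^\top\},
\]
where $\|\cdot\|_{2,\infty}$ is the largest Euclidean norm of a row. Given samples $z_1,\dots,z_n\in\R^p$, arranged as the columns of $Z$, max-norm regularized matrix decomposition separates signal from noise by solving
\begin{equation}\label{eq:mrmd}
\text{(MRMD)}\qquad \OPT=\min_{X,E}\ \frac12\|Z-X-E\|_F^2+\frac{\lambda_1}{2}\|X\|_{\max}^2+\lambda_2\sum_{t=1}^n\tilde h(e_t).
\end{equation}
Here $\lambda_1,\lambda_2>0$ and $e_t$ is the $t$th column of $E$. Our results hold for each of the following penalties:
\begin{itemize}[nosep]
\item $\tilde h(e)=\|e\|_1$, for sparse corruption;
\item $\tilde h(e)=\|e\|_2$, for outlying samples;
\item $\tilde h(0)=0$ and $\tilde h=\infty$ elsewhere, which forces $E=0$. The penalty $\|e\|_2^2$ reduces to this case by rescaling $\lambda_1$ and the objective.
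\end{itemize}

Batch solvers such as~\cite{LRS10} use memory that grows linearly with $n$. Shen, Xu and Li~\cite{SXL14} rewrote~\eqref{eq:mrmd} as an equivalent minimization over the basis $L$ alone, and proposed an online algorithm, OMRMD, that reads each sample once and holds $O(pd)$ numbers for a basis of width $d$. They assume that the samples are i.i.d.\ with compact support, and their main theorem states that the basis converges to a stationary point of the expected loss.

That theorem does not compare the basis with the optimum of~\eqref{eq:mrmd}. Indeed, the regularizer does not appear in the expected loss, so $\lambda_1$ plays no part in the conclusion. The natural improvement would be a one-pass algorithm, under the same assumption on the data, whose basis nearly solves~\eqref{eq:mrmd}. We determine how much of this improvement is possible.

\subsection{Contributions}
We prove two matching results. {\bf 1)} Any ratio below $2$ requires $\Omega(nd)$ bits of memory on i.i.d.\ data of rank at most $d$ (Theorem~\ref{thm:lower}). The bound covers all $\lambda_2$ and all $\lambda_1$ up to a constant multiple of $d$, including the choice $\lambda_1=\lambda_2=1/\sqrt p$ of~\cite{SXL14}. It is optimal up to a constant, since the whole input fits in $O(nd)$ bits. {\bf 2)} Any ratio above $2$ is attained, for all $\lambda_1$ and $\lambda_2$, with memory polynomial in $p$, $\log n$ and the precision (Theorem~\ref{thm:upper}). Thus the dependence of the memory on $n$ jumps from polylogarithmic to linear at the ratio $2$.

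\subsection{Related Works}
OMRMD follows the surrogate method of online dictionary learning~\cite{MBPS10} and online robust PCA~\cite{FXY13}. Later analyses of this method give rates of convergence to stationarity~\cite{Lyu22}. For smooth strongly convex problems, one pass can match the statistical rate of the empirical minimizer~\cite{FGKS15}. Neither type of result gives a ratio for~\eqref{eq:mrmd}.

The closest global guarantee is due to Nikolov, Tang and Ullman~\cite{NTU26}. For columns arriving in arbitrary order, they maintain an exact factorization within $O(\log^3p)$ of the max-norm, hence within $O(\log^6p)$ of its square. Their model has no loss term, and it restricts revisions of the factors instead of memory. In the i.i.d.\ model we obtain the optimal constant, with the loss term included.

Our problem amounts to fitting an ellipsoid, so geometric streaming is also relevant. Memory lower bounds are known for the L\"owner--John ellipsoid~\cite{WY22} and for the minimum enclosing ball~\cite{AS15}, whose exact threshold was recently found~\cite{GHM26}. These use an adversarial order. Lower bounds in random order go back at least to~\cite{CCM08}, and bounds quadratic in the dimension are known for linear prediction~\cite{DKS19}. In technique our lower bound is closest to Brown et al.~\cite{BBF21}, who force a learner to retain $\Omega(nd)$ bits by using many small subpopulations, a random one of which matters later. We use the same direct-sum idea. Their task is prediction and needs a hidden distribution. Ours has a known distribution, and it is the max-norm that singles out the subpopulation.

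Our algorithm borrows the perceptron potential~\cite{Nov62}, the conversion of mistake bounds to error bounds~\cite{Lit89}, the filtering of constraints by a sampled solution~\cite{Cla95}, and importance sampling~\cite{LS10}. Its last iterate is analyzed by slowing down a Markov chain. The fact that a chain with few jumps keeps time poorly is classical~\cite{AS87}, and the same perturbation underlies the kinetic uncertainty relation in physics~\cite{DB19}.

\subsection{Roadmap}
Section~\ref{sec:setup} restates the problem in terms of ellipsoids and defines the model. Section~\ref{sec:alg} gives the hard distribution and the algorithm. Section~\ref{sec:main} states the theorems and outlines their proofs, which are completed in Appendix~\ref{sec:proofs}. Section~\ref{sec:mc} treats matrix completion and Section~\ref{sec:conc} concludes.

\section{Problem Setup}\label{sec:setup}
{\bf Notation.} We write $[n]=\{1,\dots,n\}$, $\one_T$ for the indicator vector of a set $T$, and $\dist$ for Euclidean distance. For a positive semidefinite $p\times p$ matrix $S$, let
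\[
\cE(S)=\{x:\ xx^\top\preceq S\},\qquad \mu(S)=\max_i S_{ii}.
\]
Projections of matrices onto convex sets are in the Frobenius norm. Information is measured in nats.

Eliminating the noise from~\eqref{eq:mrmd} leaves the function $H(v)=\min_e\{\frac12\|v-e\|_2^2+\lambda_2\tilde h(e)\}$. It is a Moreau envelope, so it is convex and differentiable. Since $\tilde h(0)=0$ and $\tilde h(e)\ge\|e\|_2$,
\begin{equation}\label{eq:H}
\tfrac12\min\{\|v\|_2,\lambda_2\}^2\le H(v)\le\tfrac12\|v\|_2^2 .
\end{equation}
The cost of a basis $L$, of any width, is
\begin{equation}\label{eq:cost}
\sum_{t=1}^n\min_{\|r\|_2\le1}H(z_t-Lr)+\frac{\lambda_1}{2}\|L\|_{2,\infty}^2 .
\end{equation}
This is $n$ times the empirical loss $f_n(L)$ that OMRMD is designed to minimize. We work with its ellipsoid form, which is standard for the max-norm (see, e.g.,~\cite{MNT20}). Define
\[
\ell(z,S)=\min_{x\in\cE(S)}H(z-x),\qquad J(S)=\sum_{t=1}^n\ell(z_t,S)+\frac{\lambda_1}{2}\mu(S).
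\]

\begin{proposition}\label{prop:form}
The set $\cE(S)$ has support function $y\mapsto\sqrt{y^\top Sy}$. The cost~\eqref{eq:cost} equals $J(LL^\top)$, and $\OPT=\min_{S\succeq0}J(S)$. The function $\ell(z,\cdot)$ is continuous, convex, and nonincreasing in the order $\preceq$.
\end{proposition}
\begin{proof}
Let $S=LL^\top$. The symmetric compact convex set $\{Lr:\|r\|_2\le1\}$ has support function $\|L^\top y\|_2$. It therefore consists of the $x$ with $\langle x,y\rangle^2\le y^\top Sy$ for all $y$, so it equals $\cE(S)$. Also $\mu(S)=\|L\|_{2,\infty}^2$. Rescaling the factors so that $\|R\|_{2,\infty}\le1$ shows that $\|X\|_{\max}^2$ is the least $\mu(S)$ for which $\cE(S)$ contains the columns of $X$. This gives the formula for $\OPT$. Monotonicity is clear. Convexity follows from that of $\{(x,S):xx^\top\preceq S\}$, and continuity from taking $L=S^{1/2}$.
\end{proof}

\noindent{\bf Model.} A \emph{one-pass algorithm with $s$ bits} knows $n,p,\lambda_1,\lambda_2$ and has free access to a random string. It keeps a state in $\{0,1\}^s$. At time $t$, the new state is an arbitrary measurable function of $t$, the old state, $z_t$ and the random string. The final state and the random string determine a basis $L$, or equivalently $S=LL^\top$. Computation within a step is not charged.

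\medskip
\noindent{\bf Challenge.} Independence lets an algorithm learn an ellipsoid that fits almost all of the distribution. But $\mu$ is a maximum over rows, and a single late sample can use up the allowance of some rows. The optimal ellipsoid then fits the earlier samples on those rows individually. When these samples arrived, nothing distinguished them from the others.

\section{Hard Instance and Algorithm}\label{sec:alg}
\subsection{Construct the hard distribution}\label{sec:hard}
Fix $\eps,\delta\in(0,1)$ and define the constants
\[
\beta=\eps/8,\qquad \alpha=\beta^2/2,\qquad Q=\lceil2/\alpha\rceil,\qquad \rho=2\ln(4/\delta),\qquad g=\lceil4\rho^2/\delta\rceil .
\]
Suppose that $d\le p$, $1+\lambda_1\le cd$ and $d\le n\le e^{cd}$, where $c>0$ is small in terms of $\eps$ and $\delta$. Let $k$ be the largest power of $4$ with $gQk\le d$, and put
\[
m_0=1024\lambda_1/\beta^2+32\ln(4/\delta),\qquad N=g\lfloor n/(gm_0)\rfloor,\qquad m=n/N .
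\]
We have $n\ge d\ge1/c$, $k\ge d/(4gQ)$ and $m_0=O_{\eps,\delta}(cd)$. So for small enough $c$,
\begin{equation}\label{eq:cond}
\max\{gm_0,4\rho\}\le n\le e^{\alpha^2k/2},\qquad
k\ge\max\Big\{\frac2\beta,\ \frac{2\lambda_1}{\beta^2},\ \frac{16\rho m_0}{\beta\delta}\Big\},\qquad m_0\le m\le2m_0 .
\end{equation}

Take a maximal set of words in $[Q]^k$ of which any two agree in at most $\alpha k$ positions. By Hoeffding's inequality, at most a fraction $e^{-\alpha^2k/2}$ of all words agree with a given word in more than $\alpha k$ positions. Hence the set has at least $e^{\alpha^2k/2}\ge N/g$ words, and we keep $N/g$ of them. Identify $[g]\times[k]\times[Q]$ with a subset of the first $d$ rows, and call the first index the \emph{block}. For each block $a$ and each kept word $w$, form the set $\{(a,i,w_i):i\in[k]\}$. This gives a family $\cT$ of $N$ sets of size $k$, each inside one block, with pairwise intersections of size at most $\alpha k$.

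Let $\sigma$ be the largest integer power of $2$ with $\sigma k\le\lambda_2$. A sample from $\cD_{\rm hard}$ is drawn by choosing $T\in\cT$ uniformly and then returning
\begin{itemize}[nosep]
\item with probability $1-\rho/n$, an \emph{ordinary} column, which has independent uniform entries $\pm\sigma$ on $T$ and zeros elsewhere;
\item with probability $\rho/n$, the \emph{marker} $\sigma\sqrt k\,\one_T$.
\end{itemize}

To see where the factor two comes from, take $\sigma=1$. Covering all sign vectors on $T$ costs $k$ per diagonal entry of $S$. Covering the marker also costs $k$ per entry, and the two costs add. The batch solution pays only the second cost on a marked set, because just about $m\ll k$ sign vectors on that set actually occur. An algorithm that has forgotten them pays both.

\subsection{Update the basis}\label{sec:update}
The algorithm returns the sum of two matrices. The first is learned from a short prefix of the stream and serves as a filter: the later samples that it fits badly are few enough to store. The second is fitted to the stored samples. It is also trained on the whole remaining stream, so that it fits the forgotten part of the prefix.

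We describe one run, with parameters $\eps,\delta\in(0,1/2]$ and a \emph{budget} $(\gamma,\tau)$ of positive numbers. Let
\[
\cK=\{S\succeq0:\mu(S)\le\gamma\},\qquad S^+=S+\eps\gamma I_p .
\]
The budget is \emph{feasible} if some $S^*\in\cK$ has $\sum_t\ell(z_t,S^*)\le\tau$. Feasibility depends on the data. Set
\begin{equation}\label{eq:params}
\Lambda=p^2\ln\frac{5p}{\eps}+\ln\frac1\delta,\quad
U=\Big\lceil\frac{4p^2}{\eps^2\delta}\Big\rceil,\quad
B=\Big\lceil\frac{224\Lambda U^3}{\eps\delta^7}\Big\rceil,\quad
V=\Big\lceil\frac{6\Lambda UB}{\eps\delta}\Big\rceil,\quad
\theta=\frac{\eps^2\tau}{3\Lambda}.
\end{equation}
We assume $n>4V$. Otherwise we store all samples and solve~\eqref{eq:mrmd} exactly.

\medskip
\noindent{\bf Corrections.} Suppose $\ell(z,S^+)>0$, and let $\hat x\in\cE(S^+)$ attain this loss. Then $\nabla H(z-\hat x)\ne0$, because $H$ is convex with minimum $0$. Let $y$ be the unit vector in the direction of this gradient. To \emph{correct $S$ by $z$} is to replace $S$ by $S+\eps\gamma\,yy^\top$. A sample triggers a correction with probability
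\[
\kappa(z,S)=\frac12\min\Big\{1,\frac{\ell(z,S^+)}{\eps\tau}\Big\}.
\]

\noindent{\bf Stored samples.} Given the filter $F$ and a list $\cC$ of weighted samples, define
\begin{gather*}
\pi(z)=\min\Big\{1,\frac{\ell(z,F^+)}{\theta}\Big\},\qquad
\hat\ell(S)=\sum_{(z,w)\in\cC}w\,\ell(z,F^++S),\\
\cK(\cC)=\{S\in\cK:\hat\ell(S)\le(1+\eps)\tau\}.
\end{gather*}
The set $\cK(\cC)$ is compact and convex by Proposition~\ref{prop:form}. The run is given in Algorithm~\ref{alg:run}. It \emph{aborts} at its $U$th correction, at the $V$th addition to $\cC$ in the second phase, or when $\cK(\cC)$ is empty.

\begin{algorithm}[t]
\caption{One Run with Budget $(\gamma,\tau)$}\label{alg:run}
\begin{algorithmic}[1]
\STATE Set $S\leftarrow0$ and $\cC\leftarrow\emptyset$. Draw $n_0$ uniformly from $\{0,\dots,\lceil n/B\rceil-1\}$.
\FOR{$t=1$ to $n_0$ (first phase)}
\STATE With probability $\kappa(z_t,S)$: append $(z_t,1)$ to $\cC$, correct $S$ by $z_t$, and project $S$ onto $\cK$.
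\ENDFOR
\STATE Set $F\leftarrow S$. Project $S$ onto $\cK(\cC)$.
\FOR{$t=n_0+1$ to $n$ (second phase)}
\STATE With probability $\kappa(z_t,S)$, correct $S$ by $z_t$.
\STATE Independently, with probability $\pi(z_t)$, append $(z_t,1/\pi(z_t))$ to $\cC$.
\STATE Project $S$ onto $\cK(\cC)$.
\ENDFOR
\STATE Return $\widehat S=F^++S^+$.
\end{algorithmic}
\end{algorithm}

The full algorithm performs runs in parallel over a geometric grid of budgets, specified in Appendix~\ref{sec:final}. Among the runs that do not abort, it selects one with the least $\tau+\lambda_1\gamma$ and returns $L=\widehat S^{1/2}$.

\subsection{Memory and Computational Cost}\label{sec:memory}
Between samples a run keeps $n_0$ and the ordered list of samples that triggered a correction or were appended to $\cC$. Three bits per sample record the phase and the two coins. The matrices $S$ and $F$ and the weights can be recomputed from this list, so no other real numbers are stored. The list has at most $U+V$ entries, which is $O(p^{12}\log^2(2p))$ for fixed $\eps$ and $\delta$. We have not optimized this polynomial; the algorithm is meant to locate the threshold and is not a practical solver. Each loss evaluation and projection is a convex program of polynomial size.

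\section{Theoretical Analysis and Proof Sketch}\label{sec:main}
\subsection{Assumptions}
\begin{enumerate}[label=(A\arabic*)]
\item\label{as:iid} The samples are drawn independently from one compactly supported distribution $\cD$.
\item\label{as:bits} Every entry is an integer multiple of $2^{-b}$ of magnitude at most $2^b$, and $\lambda_1,\lambda_2\in[2^{-b},2^b]$.
\end{enumerate}
The first is the assumption on the data in~\cite{SXL14}. The other assumptions of that paper concern the subproblems solved by OMRMD and are not used here. Assumption~\ref{as:bits} lets us count memory in bits and bounds the range of $\OPT$. The distribution $\cD_{\rm hard}$ satisfies it with $b=O(\log d+|\log\lambda_1|+|\log\lambda_2|)$.

\subsection{Main Results}
Probabilities are over both the samples and the random string.

\begin{theorem}[A ratio below two requires storing the data]\label{thm:lower}
For all $\eps,\delta\in(0,1)$ there is $c>0$ with the following property. Let $d\le p$, $1+\lambda_1\le cd$ and $d\le n\le e^{cd}$, and let $\lambda_2>0$ be arbitrary. On $n$ independent samples from $\cD_{\rm hard}$, which has finite support in a $d$-dimensional subspace, every one-pass algorithm with at most $cnd$ bits satisfies
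\[
\Pr\big[J(LL^\top)\le(2-\eps)\OPT\big]\le\delta .
\]
\end{theorem}

\begin{theorem}[A ratio above two needs only polynomial memory]\label{thm:upper}
For all $\eps,\delta\in(0,1)$ there is a one-pass algorithm with $\mathrm{poly}(p,b,\log n,1/\eps,1/\delta)$ bits such that, under~\ref{as:iid} and~\ref{as:bits}, its output $L\in\R^{p\times p}$ satisfies
\[
J(LL^\top)\le\Big(1+\frac\eps2\Big)\Big(\OPT+\frac{\lambda_1}{2}\|X^*\|_{\max}^2\Big)\le(2+\eps)\OPT
\]
with probability at least $1-\delta$. Here $(X^*,E^*)$ is any minimizer of~\eqref{eq:mrmd}. The algorithm does not know $\cD$.
\end{theorem}

Taking $d=p$, $n=\lfloor e^{cp}\rfloor$ and $\lambda_1=\lambda_2=1/\sqrt p$ in Theorem~\ref{thm:lower} gives the threshold.

\begin{corollary}
Under~\ref{as:iid} and~\ref{as:bits}, the infimum of the ratios attainable with probability $2/3$ in one pass with $\mathrm{poly}(p,b,\log n)$ bits is $2$. It remains $2$ if the memory may be larger by a factor $2^{o(p)}$.
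\end{corollary}

\begin{remark}
An implementation of OMRMD with width at most $p$ and $w$-bit words holds $O(p^2w)$ bits, so Theorem~\ref{thm:lower} applies to it once $nd\gg p^2w$. This does not conflict with asymptotic stationarity. The theorem concerns the program~\eqref{eq:mrmd} at a finite $n$, and $\cD_{\rm hard}$ depends on $n$. An exponential limit on $n$ is unavoidable for such inputs, since they have at most $4^d$ distinct columns and their histogram takes $O(4^d\log n)$ bits.
\end{remark}

\subsection{Proof Outline}
Stages I and II prove Theorem~\ref{thm:lower}, in the notation of Section~\ref{sec:hard}. The remaining stages prove Theorem~\ref{thm:upper}, in the notation of Section~\ref{sec:update}.

\medskip
\noindent{\bf Stage I.} We first establish the geometric gap. Every sample from $\cD_{\rm hard}$ has norm at most $\sigma k\le\lambda_2$, and $0\in\cE(S)$. So~\eqref{eq:H} gives
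\begin{equation}\label{eq:quad}
2J(S)=\sum_t\dist(z_t,\cE(S))^2+\lambda_1\mu(S).
\end{equation}
The right side is homogeneous under $(z,S)\mapsto(z/\sigma,S/\sigma^2)$. In Stages I and II we therefore work with~\eqref{eq:quad} and take $\sigma=1$.

\begin{proposition}[The optimum pays once]\label{prop:opt}
With probability at least $1-\delta/4$, we have $2\,\OPT\le(1+2\beta)\lambda_1k$.
\end{proposition}

\begin{proposition}[An ellipsoid chosen in advance pays twice]\label{prop:fresh}
Fix $T\in\cT$, $S\succeq0$ and an integer $j\ge m/8$. Let $x_1,\dots,x_j$ be independent uniform sign vectors on $T$. The probability that
\begin{equation}\label{eq:cheap}
\lambda_1\mu(S)+\dist(\sqrt k\,\one_T,\cE(S))^2+\sum_{l=1}^j\dist(x_l,\cE(S))^2\le(2-4\beta)\lambda_1k
\end{equation}
is at most $\exp(-\beta^2mk/1024)$.
\end{proposition}

\noindent{\bf Stage II.} Consider the first marker in the second half of the stream. By Stage I, a successful algorithm needs $\Omega(mk)$ nats about the earlier signs on the set of that marker. At the midpoint, this set is still uniform among $N$ candidates whose signs are independent. The state must therefore hold $\Omega(Nmk)=\Omega(nd)$ bits.

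\medskip
\noindent{\bf Stage III.} We turn to Algorithm~\ref{alg:run}. Most corrections move $S$ closer to a feasible $S^*$, so there are few of them. It follows that the filter, which is a random iterate, lets few samples through.

\begin{proposition}[Feasible runs finish]\label{prop:complete}
The probability that the budget is feasible and the run aborts is at most $3\delta$.
\end{proposition}

\noindent{\bf Stage IV.} The stored samples account for the loss on the second phase. For the prefix we need the \emph{last} iterate to trigger corrections at a rate well below $B/n$. A random iterate has this property, but it does not account for samples stored after it. The next lemma transfers the property to the last iterate at a cost of order $\sqrt V$. Since $V$ is linear in $B$, this cost is affordable for large $B$.

\begin{lemma}[Last iterate of a chain that seldom moves]\label{lem:clock}
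Let $(X_t)_{t\ge0}$ be a time-homogeneous Markov chain that leaves each state $x$ with probability $q(x)\le3/4$, and that almost surely changes state at most $K$ times. For every measurable set $A$, integer $u\ge0$ and $\eta_0\in(0,1/2]$,
\[
\Pr[X_u\in A]\le2\eta_0\sqrt K+\frac{1}{\eta_0(u+1)}\sum_{t=0}^u\Pr[X_t\in A].
\]
\end{lemma}

\begin{proposition}[Finished runs meet their budget]\label{prop:sound}
A run that does not abort has $\mu(\widehat S)\le2(1+\eps)\gamma$. The probability that the run does not abort and $\sum_t\ell(z_t,\widehat S)>(1+5\eps)\tau$ is at most $8\delta$.
\end{proposition}

\noindent{\bf Final Stage.} Neither proposition conditions on feasibility. A union bound over the grid therefore covers the budget closest to the optimum, although that budget depends on the data.

\section{Connection to Matrix Completion}\label{sec:mc}
In matrix completion a sample is a set $\Omega_t\subseteq[p]$ together with the entries of $z_t$ in $\Omega_t$. The objective is
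\[
\frac12\sum_t\|(z_t-x_t)_{\Omega_t}\|_2^2+\frac{\lambda_1}{2}\|X\|_{\max}^2 .
\]
For i.i.d.\ pairs $(z_t,\Omega_t)$ with an arbitrary joint law, the optimal ratio is again $2$. The lower bound is the case $\Omega_t=[p]$, which is~\eqref{eq:mrmd} with $E=0$. For the upper bound, replace $H$ by $\frac12\|v_{\Omega_t}\|_2^2$ for the $t$th sample. Stages III and IV use only that the function attached to each sample is convex, differentiable, nonnegative and zero at the origin. In the Final Stage, read ``observed entry'' for ``entry''.

\section{Conclusion}\label{sec:conc}
For independent samples, the stationarity guarantee of online max-norm regularization can be replaced by a global guarantee within a factor $2+\eps$, using polynomial memory. Any smaller constant than $2$ can require as much memory as the data. We have not determined the least polynomial memory that attains $2+\eps$, nor the best ratio when $\lambda_1$ is much larger than $p$. Our upper bound also uses independence through Lemma~\ref{lem:clock}, and we do not know whether it holds for a fixed matrix whose columns are randomly permuted.

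\appendix
\section{Proof Details}\label{sec:proofs}
We use the following standard inequalities~\cite{BLM13,CT06}.
\begin{itemize}
\item \emph{Chernoff.} Let $Y$ be a sum of independent variables in $[0,\theta]$, let $0<\eta\le1$, and let $a\ge\EXP Y$. Then $\Pr[Y\le(1-\eta)\EXP Y]\le e^{-\eta^2\EXP Y/(2\theta)}$ and $\Pr[Y\ge(1+\eta)a]\le e^{-\eta^2a/(3\theta)}$.
\item \emph{McDiarmid.} Let $Y$ be a function of $u$ independent variables, each of which changes it by at most $2$. Then $\Pr[Y\le\EXP Y-a]\le e^{-a^2/(2u)}$ for $a\ge0$.
\item \emph{Pinsker and data processing.} For laws $P,P'$ and an event $G$,
\[
|P(G)-P'(G)|\le\sqrt{\mathrm{KL}(P\|P')/2},\qquad P(G)\ln\frac1{P'(G)}\le\mathrm{KL}(P\|P')+\ln2 .
\]
\end{itemize}

\subsection{Proof for Stage I}
\begin{proof}[Proof of Proposition~\ref{prop:opt}]
Call a set in $\cT$ \emph{marked} if its marker occurs in the stream, and call its rows marked too. The probability that two markers fall in the same block is at most $\binom n2(\rho/n)^2/g\le\delta/8$. The expected number of ordinary columns whose set is marked is at most $n^2(\rho/n)/N=\rho m$. By Markov's inequality and~\eqref{eq:cond}, this number exceeds $\beta k$ with probability at most $\delta/8$. Suppose that neither event occurs.

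Let $\Delta$ be diagonal, with entries $\beta k$ on marked rows and $(1+\beta)k$ on the others. Put
\[
S^*=\Delta+\sum_{t:\ \text{the set of $z_t$ is marked}}z_tz_t^\top .
\]
A marked row lies in the support of exactly one marker, so its diagonal entry is at most $\beta k+k+\beta k$. The sum adds nothing to other diagonal entries. Hence $\mu(S^*)\le(1+2\beta)k$.

Columns that appear in the sum belong to $\cE(S^*)$. Any other column $z$ is a sign vector on an unmarked set. The block of that set contains at most one marked set, so $z$ is nonzero on at most $\alpha k$ marked rows. Therefore
\[
z^\top\Delta^{-1}z\le\frac\alpha\beta+\frac1{1+\beta}=\frac\beta2+\frac1{1+\beta}\le1,
\]
which gives $zz^\top\preceq\Delta\preceq S^*$. All distances in~\eqref{eq:quad} vanish at $S^*$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fresh}]
Let $u=\one_T/\sqrt k$, so that the marker is $ku$. We may assume $\mu(S)\le(2-4\beta)k$ and $\dist(ku,\cE(S))^2\le2\lambda_1k$, since otherwise~\eqref{eq:cheap} cannot hold.

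{\bf Step 1:} The marker uses about half of the trace on $T$. By the formula for the support function and~\eqref{eq:cond},
\[
\sqrt{u^\top Su}\ge k-\sqrt{2\lambda_1k}\ge(1-\beta)k .
\]
Let $\Pi$ be the orthogonal projector onto the vectors that are supported on $T$ and orthogonal to $u$. Then
\[
\tr(\Pi S\Pi)=\sum_{i\in T}S_{ii}-u^\top Su\le(2-4\beta)k^2-(1-2\beta)k^2\le(1-\beta)^2k^2 .
\]

{\bf Step 2:} The remainder is too small for a typical sign vector. Define
\[
\phi(x)=\min_{v\in\cE(S)}\sum_{i\in T}|x_i-v_i| .
\]
For a sign vector $x$ on $T$, the vector $y=\Pi x$ is supported on $T$ and has $\|y\|_\infty\le2$. Thus
\[
2\phi(x)\ge\min_{v\in\cE(S)}\langle y,x-v\rangle=\|y\|_2^2-\sqrt{y^\top Sy}.
\]
For uniform signs, $\EXP\|y\|_2^2=k-1$ and $\EXP\,y^\top Sy=\tr(\Pi S\Pi)$. By Jensen's inequality and~\eqref{eq:cond},
\[
2\,\EXP\phi(x)\ge k-1-(1-\beta)k\ge\beta k/2 .
\]

{\bf Step 3:} The sum $\Phi=\sum_l\phi(x_l)$ has mean at least $\beta jk/4$. It depends on $jk$ independent signs, each of which changes it by at most $2$. By McDiarmid's inequality,
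\[
\Pr[\Phi\le\beta jk/8]\le e^{-\beta^2jk/128}\le e^{-\beta^2mk/1024}.
\]
If $\Phi>\beta jk/8$, then the Cauchy--Schwarz inequality and $j\ge m_0/8\ge128\lambda_1/\beta^2$ give
\[
\sum_l\dist(x_l,\cE(S))^2\ge\frac{\Phi^2}{jk}>\frac{\beta^2jk}{64}\ge2\lambda_1k,
\]
so~\eqref{eq:cheap} fails.
\end{proof}

\subsection{Proof for Stage II}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider an algorithm with $s\le cnd$ bits, and split the stream after $\lfloor n/2\rfloor$ samples. Let $M$ be the state at that time and let $Y$ be the second part of the stream. Let $W$ consist of the random string together with the set and the type (ordinary or marker) of each sample in the first part. The output $S$ is a function of $(W,M,Y)$.

For $T\in\cT$, let $j_T$ be the number of ordinary columns with set $T$ in the first part, and let $\xi^T$ be the list of their signs. Given $W$, these lists are independent and uniform. Let $T^*$ be the set of the first marker in $Y$, or the set of $z_n$ if $Y$ has no marker. Then $T^*$ is a function of $Y$ and is uniform on $\cT$. Moreover $Y$ is independent of $(W,M,(\xi^T)_T)$.

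{\bf Step 1:} Let $G$ be the event that $j_{T^*}\ge m/8$ and that~\eqref{eq:cheap} holds for the set $T^*$, the output $S$ and the vectors $\xi^{T^*}$. We claim that
\begin{equation}\label{eq:reduce}
\Pr[J(S)\le(2-\eps)\OPT]\le\Pr[G]+3\delta/4 .
\end{equation}
The probability that $Y$ has no marker is at most $e^{-\rho/2}=\delta/4$. The variable $j_{T^*}$ is binomial with mean $\lfloor n/2\rfloor(1-\rho/n)/N\ge m/4$, so $\Pr[j_{T^*}<m/8]\le e^{-m/32}\le\delta/4$. The bound of Proposition~\ref{prop:opt} fails with probability at most $\delta/4$. Outside these three events, success implies
\[
2J(S)\le(2-8\beta)(1+2\beta)\lambda_1k\le(2-4\beta)\lambda_1k,
\]
and each term on the left of~\eqref{eq:cheap} occurs in~\eqref{eq:quad}. This proves~\eqref{eq:reduce}.

{\bf Step 2:} By the independence properties above,
\[
I(\xi^{T^*};M\mid W,Y)=\frac1N\sum_{T\in\cT}I(\xi^T;M\mid W)\le\frac1N\,I\big((\xi^T)_T;M\mid W\big)\le\frac{s\ln2}{N}.
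\]
The left side equals $\mathrm{KL}(P\|P')$, where $P$ is the law of $(W,Y,M,\xi^{T^*})$ and $P'$ is the law obtained by replacing $\xi^{T^*}$ with fresh uniform signs. Under $P'$ we may condition on $(W,Y,M)$, which fixes $S$, $T^*$ and $j_{T^*}$, and apply Proposition~\ref{prop:fresh}. This gives $P'(G)\le e^{-\beta^2mk/1024}$. Data processing now yields
\[
\Pr[G]\le\frac{1024\,(s/N+1)}{\beta^2mk}\le\frac{1024}{\beta^2k}\Big(\frac sn+1\Big)\le\frac{8192\,gQ}{\beta^2}\,c .
\]
Here we used $Nm=n$, $m\ge1$, $1\le cd$ and $k\ge d/(4gQ)$. For small enough $c$ the last expression is at most $\delta/4$, and~\eqref{eq:reduce} completes the proof.
\end{proof}

\subsection{Proof for Stage III}
From now on we consider one run of Algorithm~\ref{alg:run}. Its coins are generated from independent uniform variables. Write $\bar\kappa(S)=\EXP_{z\sim\cD}\,\kappa(z,S)$ and $\bar\pi=\EXP_{z\sim\cD}\,\pi(z)$. We set $\bar\kappa=0$ for an aborted run, and $\bar\pi=0$ if the run aborts in the first phase.

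\begin{lemma}\label{lem:filter}
We have $\EXP[n\bar\pi]\le\delta V$.
\end{lemma}
\begin{proof}
Let $n_1=\lceil n/B\rceil$. Imagine the first phase continued for $n_1$ steps, with iterates $S_0,S_1,\dots$. Then $\sum_{t<n_1}\EXP\bar\kappa(S_t)$ is the expected number of corrections, which is at most $U$ by the abort rule. Since $F=S_{n_0}$ with $n_0$ uniform and independent, $\EXP\bar\kappa(F)\le U/n_1\le UB/n$. By the choice of $\theta$, $\pi(z)\le(6\Lambda/\eps)\kappa(z,F)$. Hence $\EXP[n\bar\pi]\le6\Lambda UB/\eps\le\delta V$.
\end{proof}

Call a sample \emph{forgotten} if it belongs to the first phase and triggered no correction. Put
\[
\ell^\circ(S)=\sum_{t:\ z_t\text{ not forgotten}}\ell(z_t,F^++S).
\]
For the analysis, toss the coin of probability $\pi(z_t)$ for every $t>n_0$, even after an abort. Let $\hat\ell_n$ be the function $\hat\ell$ for the resulting complete list. Then $\hat\ell\le\hat\ell_n$ at all times, with equality at the end of a run that does not abort.

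\begin{lemma}\label{lem:sample}
Condition on all the samples and on a first phase that did not abort, and fix $S\succeq0$.
\begin{enumerate}[nosep]
\item If $\ell^\circ(S)\le\tau$, then $\Pr[\hat\ell_n(S)>(1+\eps)\tau]\le e^{-\Lambda}$.
\item If $\ell^\circ(S)>(1+4\eps)\tau$, then $\Pr[\hat\ell_n(S)\le(1+\eps)\tau]\le e^{-\Lambda}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By monotonicity, $\ell(z,F^++S)\le\ell(z,F^+)$. So a second-phase sample with $\pi(z)=0$ has zero loss, and one with $0<\pi(z)<1$ contributes at most $\theta$ to $\hat\ell_n(S)$. All other terms are deterministic and can be split into pieces of size at most $\theta$. Thus $\hat\ell_n(S)$ is a sum of independent variables in $[0,\theta]$ with mean $\ell^\circ(S)$. Apply the Chernoff bounds with $\eta=\eps$, noting that $\eps^2\tau/(3\theta)=\Lambda$ and $(1-\eps)(1+4\eps)\ge1+\eps$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:complete}]
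The expected number of additions to $\cC$ in the second phase is at most $\EXP[n\bar\pi]$. By Lemma~\ref{lem:filter}, it reaches $V$ with probability at most $\delta$. For the other two causes of an abort, condition on samples for which the budget is feasible, and fix a witness $S^*$.

{\bf Step 1:} Call a correction of $S$ by $z$ \emph{good} if $\ell(z,S^*)\le\ell(z,S^+)$, and \emph{bad} otherwise. Given the past, a bad correction occurs at time $t$ with probability at most $\ell(z_t,S^*)/(2\eps\tau)$. So the expected number of bad corrections is at most $1/(2\eps)$. Except with probability $\delta$, there are at most $1/(2\eps\delta)$ of them.

If the first phase finishes, then $\ell^\circ(S^*)\le\tau$. By Lemma~\ref{lem:sample}, except with probability $e^{-\Lambda}\le\delta$, the matrix $S^*$ belongs to every set onto which the run projects. Suppose that neither exception occurs. Then these sets are nonempty, and no projection increases $\|S-S^*\|_F$.

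{\bf Step 2:} A correction in direction $y$ changes $\|S-S^*\|_F^2$ by
\begin{equation}\label{eq:pot}
2\eps\gamma\,y^\top(S-S^*)y+\eps^2\gamma^2 .
\end{equation}
Before a correction $S\in\cK$, so $y^\top Sy\le\tr S\le p\gamma$ and~\eqref{eq:pot} is at most $3\eps p\gamma^2$.

Now let the correction be good, and let $x^*\in\cE(S^*)$ attain $\ell(z,S^*)$. The optimality condition for $\hat x$ says that it maximizes $\langle y,\cdot\rangle$ over $\cE(S^+)$. Convexity of $H$ gives
\[
0\ge H(z-x^*)-H(z-\hat x)\ge\langle\nabla H(z-\hat x),\hat x-x^*\rangle .
\]
Consequently
\[
\sqrt{y^\top S^*y}\ge\langle y,x^*\rangle\ge\langle y,\hat x\rangle=\sqrt{y^\top Sy+\eps\gamma},
\]
and~\eqref{eq:pot} is at most $-\eps^2\gamma^2$.

{\bf Step 3:} Initially $\|S-S^*\|_F^2\le(\tr S^*)^2\le p^2\gamma^2$, and this quantity stays nonnegative. The total number of corrections is therefore at most
\[
\frac{p^2}{\eps^2}+\Big(\frac{3p}{\eps}+1\Big)\frac1{2\eps\delta}\le\frac{3p^2}{\eps^2\delta}<U .
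\]
Adding the three exceptional probabilities proves the claim.
\end{proof}

\subsection{Proof for Stage IV}
\begin{proof}[Proof of Lemma~\ref{lem:clock}]
For $\eta\in[0,\eta_0]$, let $X^\eta$ be the chain with the same initial law that idles with probability $\eta$ at each step, and otherwise takes a step of $X$. It leaves $x$ with probability $(1-\eta)q(x)$, and the law of its destination, given that it leaves, is unchanged. Hence the divergence of its transition law from that of $X$ is a divergence between two Bernoulli laws. It is zero if $q=q(x)=0$. Otherwise it is at most the $\chi^2$-divergence
\[
\frac{(\eta q)^2}{q(1-q)}\le4\eta^2q\le8\eta^2(1-\eta)q .
\]
By the chain rule, the divergence between the laws of the two paths up to time $u$ is at most $8\eta^2$ times the expected number of moves of $X^\eta$. This is at most $8\eta^2K$, because $X^\eta$ is a time change of $X$. Pinsker's inequality gives
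\[
\Pr[X_u\in A]\le2\eta_0\sqrt K+\Pr[X^\eta_u\in A]
=2\eta_0\sqrt K+\sum_{t=0}^u\binom ut(1-\eta)^t\eta^{u-t}\Pr[X_t\in A].
\]
Average over $\eta\in[0,\eta_0]$ and use $\int_0^1\binom ut(1-\eta)^t\eta^{u-t}\,d\eta=1/(u+1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sound}]
Let $S_n$ be the last iterate of a run that does not abort. Both $F$ and $S_n$ lie in $\cK$, which gives the bound on $\mu(\widehat S)$.

{\bf Step 1:} We bound the loss on the samples that are not forgotten. The set $\cK$ lies in a Frobenius ball of radius $p\gamma$ in dimension at most $p^2$. So it has an $(\eps\gamma/2)$-net of size at most $(1+4p/\eps)^{p^2}\le\delta e^{\Lambda}$. Add $(\eps\gamma/2)I_p$ to each point of the net. For every $S\in\cK$, some shifted point $S'$ then satisfies $S\preceq S'\preceq S^+$.

By Lemma~\ref{lem:sample}, except with probability $\delta$, every shifted point with $\hat\ell_n(S')\le(1+\eps)\tau$ has $\ell^\circ(S')\le(1+4\eps)\tau$. For the point associated with $S_n$ we have $\hat\ell_n(S')\le\hat\ell_n(S_n)\le(1+\eps)\tau$. Hence
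\begin{equation}\label{eq:kept}
\sum_{t:\ z_t\text{ not forgotten}}\ell(z_t,\widehat S)=\ell^\circ(S_n^+)\le\ell^\circ(S')\le(1+4\eps)\tau .
\end{equation}

{\bf Step 2:} Put $\nu=\delta B/n$. We show that
\begin{equation}\label{eq:last}
\Pr[\text{the run does not abort and }\bar\kappa(S_n)>\nu]\le3\delta .
\end{equation}
By Lemma~\ref{lem:filter} and $n>4V$, we have $\bar\pi\le1/4$ except with probability $\delta$. Condition on $n_0$ and on a first phase for which this holds and after which the run is still active.

In the second phase, take as the state the matrix $S$, the list $\cC$ and the number of corrections so far, with one absorbing state for an abort. The remaining samples are i.i.d.\ and the update does not refer to $t$, so this is a time-homogeneous Markov chain. If neither coin succeeds, the state is unchanged, because $S$ already lies in $\cK(\cC)$. Thus the chain moves with probability at most $\bar\kappa(S)+\bar\pi\le3/4$. Even if continued forever, it makes at most $U+V\le2V$ moves, of which at most $U$ involve a correction.

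Let $A$ be the set of active states with $\bar\kappa(S)>\nu$. Counting expected corrections gives $\nu\sum_{t\ge0}\Pr[X_t\in A]\le U$. Apply Lemma~\ref{lem:clock} with $K=2V$, $u=n-n_0\ge n/2$ and $\eta_0=\delta/\sqrt{8V}$:
\[
\Pr[X_u\in A]\le\delta+\frac{\sqrt{8V}}{\delta}\cdot\frac2n\cdot\frac U\nu=\delta+\frac{U\sqrt{32V}}{\delta^2B}.
\]
Since $V\le7\Lambda UB/(\eps\delta)$, the square of the last term is at most $224\Lambda U^3/(\eps\delta^5B)\le\delta^2$. This proves~\eqref{eq:last}.

{\bf Step 3:} We bound the loss on the forgotten samples. Condition on $n_0$, on the times and samples of the first-phase corrections, and on all samples and uniform variables of the second phase. These determine whether the run aborts and, if it does not, all its iterates. Suppose that it does not abort and that $\bar\kappa(S_n)\le\nu$.

Given $n_0$, the joint law of the first-phase samples and their correction indicators $c_t\in\{0,1\}$ is
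\[
\prod_{t\le n_0}\kappa(z_t,S_{t-1})^{c_t}\,(1-\kappa(z_t,S_{t-1}))^{1-c_t}\,\cD(dz_t),
\]
where $S_{t-1}$ depends only on the earlier samples that triggered corrections. The samples and uniform variables of the second phase are independent of these. So under our conditioning, a forgotten sample $z_t$ has density
\[
\frac{1-\kappa(z,S_{t-1})}{1-\bar\kappa(S_{t-1})}\le2
\]
with respect to $\cD$. The conditional expectation of
\[
\sum_{t:\ z_t\text{ forgotten}}\min\Big\{1,\frac{\ell(z_t,S_n^+)}{\eps\tau}\Big\}
\]
is therefore at most $4n_0\bar\kappa(S_n)\le4\delta$, as $n_0\le n/B$. Except with probability $4\delta$, this sum is less than $1$. In that case no term is truncated, and since $\widehat S\succeq S_n^+$, the forgotten samples have total loss less than $\eps\tau$ under $\widehat S$.

Together with~\eqref{eq:kept}, the total loss is at most $(1+5\eps)\tau$. The exceptional probabilities sum to $\delta+3\delta+4\delta=8\delta$.
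\end{proof}

\subsection{Finalizing the Proof}\label{sec:final}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If all entries are zero, which one bit can record, return $L=0$. Otherwise some entry, say in row $i$ of $z_t$, has magnitude at least $2^{-b}$. For any $S$, either $S_{ii}\ge2^{-2b-2}$, or every point of $\cE(S)$ differs from $z_t$ by at least $2^{-b-1}$ in that row. By~\eqref{eq:H} and~\ref{as:bits}, both cases give $J(S)\ge2^{-3b-3}$. Also $J(0)\le np4^b$. Thus
\[
J_-:=2^{-3b-3}\le\OPT\le np4^b=:J_+ .
\]

Let $\eps'=\eps/38$. Let $\Gamma$ consist of the numbers $\eps'J_-(1+\eps')^i$ for $i=0,1,\dots$, up to the first that is at least $J_+$. Then $|\Gamma|=O(\eps^{-1}(b+\log(2np/\eps)))$. Perform a run for every budget with $\tau\in\Gamma$ and $\lambda_1\gamma/2\in\Gamma$, using the parameters $\eps'$ and $\delta'=\delta/(11|\Gamma|^2)$. The memory bound follows from Section~\ref{sec:memory} and~\eqref{eq:params}.

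By Propositions~\ref{prop:complete} and~\ref{prop:sound}, with probability at least $1-\delta$ no run with a feasible budget aborts, and every run that does not abort satisfies
\[
J(\widehat S)\le(1+5\eps')\tau+(1+\eps')\lambda_1\gamma\le(1+5\eps')(\tau+\lambda_1\gamma).
\]
Let $R^*=\frac{\lambda_1}{2}\|X^*\|_{\max}^2$. Choose the least $\tau\in\Gamma$ with $\tau\ge\OPT-R^*$, and the least $\lambda_1\gamma/2\in\Gamma$ with $\lambda_1\gamma/2\ge R^*$. This budget is feasible, as witnessed by an $S^*$ with $\mu(S^*)=\|X^*\|_{\max}^2$ whose ellipsoid contains the columns of $X^*$. It satisfies
\[
\tau+\lambda_1\gamma\le(1+\eps')(\OPT+R^*)+3\eps'J_-\le(1+4\eps')(\OPT+R^*).
\]
The selected run has no larger value of $\tau+\lambda_1\gamma$. Since $(1+5\eps')(1+4\eps')\le1+19\eps'=1+\eps/2$ and $R^*\le\OPT$, the theorem follows.
\end{proof}

\end{document}
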